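\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dist}{\operatorname{dist}}

\title{KL Divergence Controls the Risk of Kernel Machines\\ at a Sharp Fast Rate, Without a Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regulariser of a support vector machine (SVM) is a Kullback-Leibler (KL) divergence between two Gaussian measures, but it is usually turned into a risk bound only through a geometric margin. We determine what the divergence guarantees by itself when the machine is centred at one draw of its Gaussian prior, which the learner is allowed to see. Let $\kappa$ be the divergence per training example. For every kernel and every data distribution, all classifiers that fit the sample have risk at most $\kappa\exp(O(\sqrt{\ln(1/\kappa)}))$. A matching construction shows that this rate is correct up to the constant in the exponent, so no bound of the form $\kappa\operatorname{polylog}(1/\kappa)$ exists. We also find the optimal exponent in the trade-off with training error. The main step is a dimension-free Gaussian anti-concentration inequality for faces of high codimension in arbitrary hyperplane arrangements.
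\end{abstract}

\section{Introduction}\label{introduction}

Let $K$ be a kernel with reproducing kernel Hilbert space $\mathcal H$. Given examples $(x_i,y_i)$ and a loss $l$, a kernel machine centred at a function $Z$ selects $h\in\mathcal H$ and $b\in\R$ to minimise
\begin{equation}\label{machine}
\frac12\|h\|_{\mathcal H}^2+C\sum_{i=1}^n l\big(y_i,\,Z(x_i)+h(x_i)+b\big).
\end{equation}
The classical SVM has $Z=0$ and the hinge loss. Silajev \cite{Silajev} writes the duals of support vector classification, support vector regression and kernel ridge regression as KL divergences between Gaussian measures, with the aim of founding these methods on probability instead of geometry. The quadratic term that the duals share is the regulariser
\begin{equation}\label{divergence}
D(h):=D[N(h,K)\,\|\,N(0,K)]=\tfrac12\|h\|_{\mathcal H}^2 ,
\end{equation}
which also underlies maximum entropy discrimination \cite{JMJ}. An identity between objectives leaves open whether the divergence says anything about prediction. When $Z=0$ it says nothing by itself, because shrinking $(h,b)$ sends $D(h)$ to zero without changing the classifier.

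Earlier work supplies an additional ingredient. PAC-Bayesian bounds \cite{McAllester} have the fast rate $D(h)/n$, but they concern a classifier that receives fresh noise after training. The marginal likelihood bound of Valle-P\'erez and Louis \cite{VPL} concerns an exact posterior sample. Removing the noise by means of a margin $\theta$ gives $D(h)/(\theta^2n)$ up to logarithms \cite{LST,BG}, and such bounds are now tight \cite{LS}. Distance from initialisation is studied as a capacity measure in \cite{NK}. The closest work we know is that of Clerico et al.\ \cite{Clerico}, who use random initialisation as the only source of noise. Their bounds follow a specified optimiser for a specified time, and contain the curvature accumulated along its trajectory.

We take $Z$ to be a single draw of the Gaussian process with covariance $K$. For a linear model this is ordinary Gaussian initialisation. The learner may inspect $Z$ and choose $h$ in any way. With $\kappa=(D(h)+1)/n$, we prove that at fixed confidence the worst possible risk of a classifier $Z+h$ with no training errors is
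\begin{equation}\label{rate}
\kappa\,\exp\Big(\Theta\big(\sqrt{\ln(1/\kappa)}\big)\Big).
\end{equation}
No margin, dimension, eigenvalue or property of the algorithm appears. For comparison, the natural margin heuristic puts a fraction $\theta$ of the points within $\theta$ of the boundary, and balancing this against $\kappa/\theta^2$ suggests only $\kappa^{1/3}$. The last factor in \eqref{rate} can be read as the price of revealing the PAC-Bayesian noise before training.

The upper bound comes from a geometric statement. If many independent constraints can be made tight by a small move from a Gaussian point, then far more constraints are violated after the move. In codimension one, Nazarov's inequality \cite{Nazarov} and its recent refinement \cite{CK} bound the Gaussian mass near the boundary of a polyhedron. We need a bound in high codimension, with no assumption on the conditioning of the normals.

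Section \ref{preliminaries} fixes notation and lists the standard facts we use. Section \ref{theory} develops the geometric inequality, the risk bound and its optimality, and then applies the bound to \eqref{machine} and to the marginal likelihood. Section \ref{conclusion} compares the available guarantees in Table \ref{summary}. The theorems are proved in Section \ref{appendix}.

\section{Preliminaries}\label{preliminaries}

\subsection{Divergence and Entropy}

We write $D[\cdot\|\cdot]$ for KL divergence, $I$ for mutual information and $H$ for discrete or differential entropy. The standard Gaussian measure on $\R^d$ is $\gamma$, and $\Q_g$ is the law of $g$ under $\Q$. Besides the chain rule and data processing, we use the Donsker--Varadhan inequality
\begin{equation}\label{dv}
\E_\Q F\le D[\Q\|\PP]+\ln\E_\PP e^F .
\end{equation}
In particular, $D[\Q\|\PP]\ge\ln(1/\PP(A))$ whenever $\Q(A)=1$. Let $w,y$ be square integrable random vectors, let $\xi\sim\gamma$ be independent of them, and put $O_t=w+ty+\sigma\xi$. The gradient formula for linear Gaussian channels \cite[Theorem 1]{PV} gives
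\begin{equation}\label{immse}
\frac{d}{dt}H(O_t)=\sigma^{-2}\,\E\operatorname{tr}\operatorname{Cov}(y,\,w+ty\mid O_t).
\end{equation}

\subsection{Gaussian Processes and Risk}

Let $\phi:\mathcal X\to\ell^2(\mathbb N)$ be measurable and $K(x,x')=\langle\phi(x),\phi(x')\rangle$. The space $\mathcal H$ consists of the functions $h=\langle u,\phi(\cdot)\rangle$, normed by the least possible $\|u\|$. Let
\[
Z(x)=\mu(x)+\sum_j g_j\phi_j(x),
\]
where $\mu$ is any measurable function and the $g_j$ are independent standard normal variables. The sample consists of $n$ independent copies of a pair $(x,y)\in\mathcal X\times\{-1,1\}$ and is independent of $Z$. The risk and the training error are
\[
R(f)=\PP\big(yf(x)\le0\big),\qquad \hat R(f)=\tfrac1n\big|\{i:y_if(x_i)\le0\}\big|.
\]
Probability spaces are completed, so that events quantifying over $h$ are measurable.

\subsection{Affine Functions}

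On $N$ fixed examples, the numbers $y_i(Z+h)(x_i)$ are the values of affine functions
\[
f_i(w)=\langle w,v_i\rangle+c_i,\qquad i\in[N]:=\{1,\dots,N\},
\]
on the span $\R^d$ of their features. Here $w=g+u$, with $g\sim\gamma$ and $\|u\|\le\|h\|_{\mathcal H}$. If $w$ ranges over a subspace of dimension at most $j\le N$, the sets $\{i:f_i(w)\le0\}$ form a class of VC dimension at most $j$. By Sauer's lemma there are at most $(eN/j)^j$ of them.

We write $P_V$ and $P_V^\perp$ for the orthogonal projections onto $V$ and $V^\perp$, and $\|x\|_M^2=\langle x,Mx\rangle$.

\section{Theory}\label{theory}

\subsection{Monotone Perturbations}

Moving the points of a convex set along outward normals spreads them apart. The following lemma says that if such a move creates much entropy, the points cannot have been close to Gaussian. Its interpolation argument is a variant of the one behind the entropic Kneser--Poulsen theorem of Aishwarya and Li \cite{AL}.

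\begin{lemma}[Entropy of a Monotone Perturbation]\label{lem:entropy}
Under $\Q$, let $g,w,y$ be square integrable random vectors in $\R^d$ and let $\rho\ge0$ be integrable. Suppose that $w$ is a function of $g$ with $\|w-g\|\le r$, and that any two possible values of $(w,y,\rho)$ satisfy
\[
\langle y-y',w-w'\rangle\ge-\rho-\rho'.
\]
Let $\Xi$ be a random variable that determines $w$, and let $\xi\sim\gamma$ be independent of everything else. For every $\sigma>0$,
\[
D[\Q_g\|\gamma]\ge I(y;y+\sigma\xi\mid\Xi)-\frac{r^2+2\E\rho}{2\sigma^2}-\E|\langle w,y\rangle|-\frac12\E\|y\|^2 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
Put $O_t=w+ty+\sigma\xi$. Taking two conditionally independent copies given $O_t$ shows that $\E\operatorname{tr}\operatorname{Cov}(y,w\mid O_t)\ge-\E\rho$. Further conditioning reduces expected variance, so two uses of \eqref{immse} give, for $t\ge 0$,
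\[
\frac d{dt}H(O_t)\ge\frac{t\,\E\operatorname{tr}\operatorname{Cov}(y,y\mid O_t,\Xi)-\E\rho}{\sigma^2}
=\frac d{dt}I(y;ty+\sigma\xi\mid\Xi)-\frac{\E\rho}{\sigma^2}.
\]
Hence $H(O_1)-H(O_0)\ge I(y;y+\sigma\xi\mid\Xi)-\E\rho/\sigma^2$. With $\gamma'=N(0,(1+\sigma^2)\Id)$,
\[
0\le D[\Q_{O_1}\|\gamma']=D[\Q_{O_0}\|\gamma']-H(O_1)+H(O_0)+\frac{2\E\langle w,y\rangle+\E\|y\|^2}{2(1+\sigma^2)}.
\]
Finally, compare $(g,w+\sigma\xi)$ with $(g_0,g_0+\sigma\xi)$, where $g_0\sim\gamma$. The chain rule and data processing give $D[\Q_{O_0}\|\gamma']\le D[\Q_g\|\gamma]+r^2/(2\sigma^2)$.
\end{proof}

\subsection{Ties Near a Gaussian Point}

Fix arbitrary affine functions $f_1,\dots,f_N$ on $\R^d$, and call $i$ a \emph{tie} at $w$ if $f_i(w)=0$. Define
\[
\Sigma_{m,k}=\big\{w:\ \operatorname{rank}\{v_i:f_i(w)=0\}\ge m,\quad|\{i:f_i(w)<0\}|\le k\big\}.
\]
This is a finite union of closed polyhedra. For $k=0$ it is the union of the faces of $\{w:f_i(w)\ge0\text{ for all }i\}$ whose codimension in $\R^d$ is at least $m$.

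\begin{theorem}[Anti-Concentration in High Codimension]\label{thm:ties}
For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ with the following property. If $m\in[N]$,
\[
m^{-1/2}\le\eta\le\exp\big(-C_\epsilon\sqrt{\ln(eN/m)}\big)\qquad\text{and}\qquad k\le\eta^{-(1-\epsilon)}m,
\]
then
\[
\gamma\big\{g:\dist(g,\Sigma_{m,k})\le\eta\sqrt m\big\}\le e^{-\eta m}.
\]
\end{theorem}

A union bound does not prove this. Naming a tie costs about $\ln(N/m)$ nats, whereas its small-ball probability repays only $\ln(1/\eta)$. We instead construct a second sample of indices that is exchangeable with a sample of ties, yet reveals only $O(\sqrt{\ln(eN/m)})$ nats per index about $g$. Either this sample confines $g$ to a thin cylinder, or it provides coordinates in which Lemma~\ref{lem:entropy} applies. In both cases it would reveal more about $g$ than it can.

\subsection{Error Patterns}

For $S\subseteq[N]$ and a radius $r$, let $\mathcal P(S,k)$ be the family of sets $\{i\in S:f_i(w)\le0\}$ that have size at most $k$ and arise from some $w$ with $\|w-g\|\le r$. The next theorem bounds its size in terms of $k$, with only a subpolynomial factor in the exponent depending on $N$.

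\begin{theorem}[Number of Error Patterns]\label{thm:patterns}
Let $\epsilon\in(0,1)$, $\alpha=2/(3-\epsilon)$ and $1\le r^2\le N$. Put $\Gamma=\exp(C_\epsilon\sqrt{\ln(eN/r^2)})$, where $C_\epsilon$ is any sufficiently large constant. For each $S\subseteq[N]$ and $k\ge r^2$, with probability at least $1-e^{-\Gamma r^2}$ over $g\sim\gamma$,
\[
\ln|\mathcal P(S,k)|\le\Gamma^3r^2(k/r^2)^\alpha .
\]
\end{theorem}

\subsection{Risk Bound}

We can now state the main result.

\begin{theorem}[Divergence Controls Risk]\label{thm:risk}
For every $\epsilon>0$ there is a constant $C_\epsilon$ such that the following holds for every feature map, mean function, data distribution and $n$, and all $\delta,t\in(0,1]$. With probability at least $1-\delta$ over $Z$ and the sample, every $h\in\mathcal H$ and every $\kappa\le1$ with $n\kappa\ge D(h)+\ln(e/\delta)$ satisfy
\begin{equation}\label{main}
R(Z+h)\le(1+t)\,\hat R(Z+h)+\frac{\kappa}{t^{2+\epsilon}}\exp\Big(C_\epsilon\sqrt{\ln(e/\kappa)}\Big).
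\end{equation}
\end{theorem}

Taking $t=\epsilon=1$ gives the upper bound in \eqref{rate} with an absolute constant. Optimising over dyadic $t$ bounds the generalisation gap by $\kappa+\kappa^{1/3}\hat R^{2/3}$, up to a factor $\kappa^{-o(1)}$.

\subsection{Optimality}

Both the exponential factor in \eqref{main} and the exponent $2$ of $1/t$ are necessary.

\begin{theorem}[Matching Lower Bounds]\label{thm:lower}
There are absolute constants $c,r_0>0$ such that the following hold whenever $r\ge r_0$ and $\kappa:=r^2/n\le c$. In both parts $Z$ has mean zero.
\begin{enumerate}
\item There are a kernel and a data distribution for which, with probability at least $3/4$, some $h$ with $\|h\|_{\mathcal H}\le r$ satisfies
\[
\hat R(Z+h)=0\qquad\text{and}\qquad R(Z+h)\ge c\,\kappa\exp\big(c\sqrt{\ln(1/\kappa)}\big).
\]
\item For each $t\in[\kappa^{1/3},1/20]$ there are a kernel and a data distribution for which, with probability at least $3/4$, some $h$ with $\|h\|_{\mathcal H}\le r$ satisfies
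\[
R(Z+h)\ge(1+t)\hat R(Z+h)+c\,\kappa/t^2 .
\]
\end{enumerate}
\end{theorem}

\subsection{Kernel Machines and the Marginal Likelihood}

Theorem~\ref{thm:risk} remains true for $Z+h+b$ with an unpenalised bias, after enlarging $C_\epsilon$. To see this, apply it to the kernel $K+M^2$ and the process $Z+M\xi_0$, where $\xi_0$ is an independent standard normal variable. For $|b|\le M$, the shift $h+b-M\xi_0$ has divergence at most $D(h)+1+\xi_0^2$. Also $\xi_0^2\le2\ln(2/\delta)$ with probability at least $1-\delta$. The resulting bound does not involve $M$, so we may let $M\to\infty$.

Thus one event covers the solutions of \eqref{machine} for all losses and all values of $C$, however these are tuned on the sample. For $h=\sum_i\alpha_iK(x_i,\cdot)$ the divergence is $\frac12\sum_{i,j}\alpha_i\alpha_jK(x_i,x_j)$, which is read directly from the dual solution.

There is also a Bayesian consequence. Let $p=\PP(\hat R(Z)=0\mid\text{sample})$ be the marginal likelihood of noiseless Gaussian process classification, and let $D_*=\inf\{D(h):\hat R(Z+h)=0\}$. Gaussian concentration in the form $\gamma(A)\,\gamma\{\dist(\cdot,A)\ge s\}\le e^{-s^2/4}$ \cite{Maurey} gives $D_*\le2\ln(1/(p\delta))$ with probability at least $1-\delta$. Therefore, with probability at least $1-2\delta$, every $h$ with $D(h)=O(D_*+1)$ obeys \eqref{main} with
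\[
\kappa=O\!\left(\frac{\ln(1/p)+\ln(e/\delta)}{n}\right),
\]
provided this is at most one. Up to the subpolynomial factor, the marginal likelihood bound for posterior samples \cite{McAllester,VPL} therefore holds for every interpolating classifier that minimises the divergence to within a constant factor.

\section{Conclusion}\label{conclusion}

A kernel machine centred at a draw from its prior generalises according to its KL divergence, whatever its margin and however it was trained. The fast PAC-Bayesian rate survives up to a factor $\exp(\Theta(\sqrt{\ln(1/\kappa)}))$, and that factor cannot be removed. Table \ref{summary} sets this beside the earlier guarantees. Our constants are large, so the result identifies a rate and is not a numerical certificate. We have not determined the best constant in the exponent.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|l|}
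\hline
\textbf{Classifier}&\textbf{Requirement on the Sample}&\textbf{Order of the Risk Bound}\\\hline
$h$ plus fresh Gaussian noise \cite{McAllester}&Mean training error $O(\kappa)$&$\kappa$\\\hline
$h$, with $K(x,x)\le1$ \cite{LST,LS}&All margins at least $\theta$&$\kappa/\theta^2$, up to logarithms\\\hline
$Z+h$, with $Z$ seen in advance&No training errors&$\kappa\exp(\Theta(\sqrt{\ln(1/\kappa)}))$\\\hline
\end{tabular}
\caption{Three ways to turn $\kappa=(D(h)+1)/n$ into a risk bound at fixed confidence. The last row combines Theorems \ref{thm:risk} and \ref{thm:lower}.}
\label{summary}
\end{table}

\section{Appendix}\label{appendix}

\begin{proof}[Proof of Theorem~\ref{thm:ties}]
Set
\[
\Lambda=\sqrt{\ln(eN/m)},\quad \ell=\ln(1/\eta),\quad r=\eta\sqrt m,\quad\beta=1/\lceil100/\epsilon\rceil,\quad\omega=\eta^\beta,\quad\sigma=\eta^{1-\beta}.
\]
Constants in $O(\cdot)$ depend only on $\beta$. We choose $C_\epsilon$ last. Since $\ell\ge C_\epsilon\Lambda$ and $\Lambda\ge1$, any quantity that is $O(\Lambda)$ may be assumed to be at most $1/\omega$.

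Suppose that the set $\mathcal B=\{g:\dist(g,\Sigma_{m,k})\le r\}$ has $\gamma(\mathcal B)>e^{-\eta m}$, and draw $g$ from $\gamma$ conditioned on $\mathcal B$. As measurable functions of $g$, choose $w\in\Sigma_{m,k}$ with $\|w-g\|\le r$ and a set $T$ of $m$ ties at $w$ with linearly independent normals. Let $E=\{i:f_i(w)<0\}$.

\medskip\noindent\textbf{Step 1: an exchangeable sample that carries little information.}
We use the entropy pigeonhole familiar from correlation rounding \cite{RT}. Let $i_1,\dots,i_m$ be a uniformly random ordering of $T$, and put $e_j=H(i_1,\dots,i_j)/j$. For $j\le m/2$, conditioning on $g$ shows that $\ln(m/2)\le e_j\le\ln N$. By exchangeability,
\[
I(i_1,\dots,i_j\,;\,i_{j+1},\dots,i_{2j})=2j(e_j-e_{2j}).
\]
Start from $j=\lfloor m2^{-\lceil\Lambda\rceil-1}\rfloor$ and double $j$ a total of $\lceil\Lambda\rceil$ times. The differences $e_j-e_{2j}$ sum to at most $\Lambda^2$. So there is an integer $J\in[me^{-3\Lambda},m/4]$ with $e_J-e_{2J}\le\Lambda$. Note that
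\[
J\ge\eta m\ge1/\eta,\qquad\ln(1/\gamma(\mathcal B))\le J,\qquad r\le\sigma\sqrt J .
\]

Let $X=(i_1,\dots,i_J)$. Draw $X'$ from the conditional law of $(i_{J+1},\dots,i_{2J})$ given $X$, independently of $g$ given $X$. Then $(X,X')$ is an exchangeable sequence of $2J$ indices with linearly independent normals, and
\begin{equation}\label{ghost}
I(X;X')\le2\Lambda J.
\end{equation}
The indices in $X$ are ties at $w$, while those in $X'$ need not be. We also write $X$ and $X'$ for the underlying sets.

Let $S$ be the span of these $2J$ normals. We have $I(g;X,X')=I(g;X)\le J\ln(2N/m)\le\Lambda^2J$. Apply \eqref{dv} given $(X,X')$ to $F=\|P_Sg\|^2/4$, for which $\E_\gamma e^F=2^J$. Together with $r\le\sqrt J$, this yields
\begin{equation}\label{projection}
\E\|P_Sw\|^2=O(\Lambda^2J).
\end{equation}

\medskip\noindent\textbf{Step 2: an ellipsoid built from $X'$ that contains most of $X$.}
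Fix $\lambda=\lambda(\beta)\in(0,1/8]$ with $4\lambda\ln(e/\lambda)\le\beta^4/9$, and let $u=\lfloor\lambda J\rfloor$. Let $U$ be the span of the normals of the last $u$ entries of $X'$. Let $X^\circ$ be the rest of $X'$, and let $Y=X\cup X^\circ$. Whenever $v_i\notin U$, divide $f_i$ by $\dist(v_i,U)$. We keep the name $f_i$ and call its new normal $z_i$. This rescaling preserves signs, depends only on $U$, and gives $\|P_U^\perp z_i\|=1$.

The operator $\sum_{i\in Y}(P_U^\perp z_i)(P_U^\perp z_i)^\top$ has trace at most $2J$. Let $U_1\subseteq S$ be spanned by $U$ and the eigenvectors of this operator with eigenvalue above $2J/u$. Then $\dim U_1\le2u$ and
\[
\sum_{i\in Y}\langle w,P_{U_1}^\perp z_i\rangle^2\le(2J/u)\|P_Sw\|^2 .
\]
By \eqref{projection} and Markov's inequality, there is a deterministic $s=O(\Lambda)$ such that, with probability at least $1-\beta$,
\begin{equation}\label{tail}
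\big|\{i\in Y:|\langle w,P_{U_1}^\perp z_i\rangle|>s\}\big|\le\beta^2J/2 .
\end{equation}

For $A\subseteq Y$, define
\[
M_A=4\,\Id+\sum_{i\in A}z_iz_i^\top,\qquad F_A=\{i\in Y:\|z_i\|_{M_A^{-1}}\le1\}.
\]
Let $\mathcal F$ consist of the sets $F_A$ with $|A|\le4u$ and the slabs $\{i\in Y:|f_i(x)|\le s\}$ with $x\in U_1$. By Sauer's lemma, $|\mathcal F|\le2(eJ/u)^{4u}\le2e^{\beta^4J/9}$. Given the set $Y$ and the last $u$ entries of $X'$, the family $\mathcal F$ is fixed and $X$ is a uniform $J$-subset of $Y$. By Hoeffding's inequality for sampling without replacement, $|F\cap X|/J$ differs from $|F|/|Y|$ by more than $\beta^2/3$ with probability at most $2e^{-2\beta^4J/9}$. Since $|X^\circ|\ge J/2$, with probability at least $1-\beta$ we have
\begin{equation}\label{balance}
\left|\frac{|F\cap X|}{|X|}-\frac{|F\cap X^\circ|}{|X^\circ|}\right|\le\beta^2\qquad\text{for all }F\in\mathcal F.
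\end{equation}

Assume \eqref{tail} and \eqref{balance}. We have $f_i(w)=f_i(P_{U_1}w)+\langle w,P_{U_1}^\perp z_i\rangle$, and this vanishes for $i\in X$. So the slab at $x=P_{U_1}w$ contains all but a fraction $\beta^2/2$ of $X$. Using \eqref{balance} and then \eqref{tail} again, the set
\[
G=\{i\in X^\circ:|f_i(w)|\le2s\}
\]
contains all but a fraction $3\beta^2$ of $X^\circ$.

Choose $A\subseteq G$ to maximise $2^{-|A|}\det M_A$, and write $M=M_A$. By the matrix determinant lemma, adding $i$ to $A$ multiplies the determinant by $1+\|z_i\|^2_{M^{-1}}$, and removing $i$ multiplies it by $1-\|z_i\|^2_{M^{-1}}>0$. Hence $G\subseteq F_A$, and $\|z_i\|_{M^{-1}}^2\ge1/2$ for $i\in A$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $M-4\,\Id$. Since $\sum_{j>u}\lambda_j\le\sum_{i\in A}\|P_U^\perp z_i\|^2=|A|$,
\[
\frac{|A|}2\le\sum_{i\in A}\|z_i\|_{M^{-1}}^2=\sum_j\frac{\lambda_j}{4+\lambda_j}\le u+\frac{|A|}4 .
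\]
Thus $|A|\le4u$ and $F_A\in\mathcal F$. By \eqref{balance}, $F_A$ contains all but a fraction $4\beta^2$ of $X$.

Let $V\subseteq S$ be spanned by the eigenvectors of $M$ with eigenvalue above $\omega^{-4}$. Let $w_A$ be the least-norm solution of $f_i(w_A)=0$ for $i\in A$, which exists by linear independence. The objects $M$, $V$ and $w_A$ are determined by $(X',A)$. On $V$ we have $M\preceq2(M-4\,\Id)$, so
\begin{equation}\label{ball}
\|P_V(w-w_A)\|_M^2\le2\sum_{i\in A}f_i(w)^2\le32s^2u\le\omega^{-2}J .
\end{equation}

\medskip\noindent\textbf{Step 3: a block of well separated ties.}
Let $a=\lfloor\beta^2u\rfloor$, so that $J=O(a)$. Using fresh randomness, draw a uniform $a$-subset $B_0$ of $X$. Let $B$ consist of those $i\in B_0\cap F_A$ for which
\begin{equation}\label{separated}
\dist\big(z_i,\operatorname{span}\{z_j:j\in B_0\setminus\{i\}\}\big)\ge1 .
\end{equation}
The last $u$ entries of $X'$ contain $\beta^{-2}$ disjoint blocks of length $a-1$. If \eqref{separated} fails, then $v_i$ is strictly closer to the span of the normals of $B_0\setminus\{i\}$ than to $U$, and hence than to the span of each of these blocks. By exchangeability, this has probability at most $\beta^2$ for a random element $i$ of $B_0$.

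The expectation of $|B_0\setminus B|$, restricted to the event that \eqref{tail} and \eqref{balance} hold, is therefore at most $5\beta^2a$. So with probability at least $1-7\beta\ge1/2$ we have \eqref{tail}, \eqref{balance} and $|B|\ge(1-\beta)a$. Split this event according to whether $\dim V\ge\beta a$. Let $\mathcal E$ be a part with probability at least $1/4$, and let $\Q=\PP(\cdot\mid\mathcal E)$.

\medskip\noindent\textbf{Step 4: the information budget.}
Following Clarkson and Shor \cite{CS}, we remove the violated constraints by subsampling. Let $k'=2\eta^{-(1-\epsilon)}m\ge|E\cup T|$ and $q=a/k'\le1/2$. Form $W$ by adding to $B_0$ each index outside $E\cup T$ independently with probability $q$. Then
\[
B\subseteq W,\qquad f_i(w)\ge0\ \text{ for all }i\in W,\qquad\E_\Q|W|\le8JN/m .
\]
Under $\PP$ and given $g$, the set $B_0$ is a uniform $a$-subset of $T$. The conditional law of $W$ therefore has density at most
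\[
\binom ma^{-1}q^{-a}(1-q)^{-k'}\le(e^2k'/m)^a
\]
with respect to the law $\pi$ that includes every index independently with probability $q$.

For a random variable $\Omega$, put $\mathcal K(\Omega)=\E_\Q D[\Q_{g\mid\Omega}\|\gamma]$. The chain rule gives
\begin{equation}\label{chain}
\mathcal K(\Omega,\Omega')=\mathcal K(\Omega)+I_\Q(g;\Omega'\mid\Omega)\le\mathcal K(\Omega)+H_\Q(\Omega'\mid\Omega).
\end{equation}
The density bounds give $D[\Q_g\|\gamma]\le J+\ln4$ and
\[
\mathcal K(W)\le D[\Q_{g,W}\|\gamma\otimes\pi]\le(1-\epsilon)a\ell+O(J).
\]
Under $\PP$, the pair $(g,W)$ is independent of $X'$ given $X$. By \eqref{ghost},
\[
I_\Q(g,W;X')\le4I_\PP(g,W,\mathbf 1_{\mathcal E};X')\le4\big(I_\PP(X;X')+\ln2\big)=O(\Lambda J).
\]
Given $X'$, the set $A$ has at most $2^J$ possible values. Hence
\begin{equation}\label{budget}
\mathcal K(X',A)=O(\Lambda J),\qquad\mathcal K(W,X',A)\le(1-\epsilon)a\ell+O(\Lambda J).
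\end{equation}

\medskip\noindent\textbf{Step 5: the case $\dim V\ge\beta a$.}
By \eqref{ball} and the definition of $V$,
\[
\|P_V(g-w_A)\|\le\omega\sqrt J+r\le2\omega\sqrt J .
\]
This confines $g$ to a cylinder determined by $(X',A)$. With $j=\dim V\le J$, bounding the Gaussian density by its maximum shows that the cylinder has measure at most $(4e\omega^2J/j)^{j/2}$. Therefore $\mathcal K(X',A)\ge\beta^2a\ell-O(J)$. Since $J=O(a)$, this contradicts \eqref{budget} when $C_\epsilon$ is large.

\medskip\noindent\textbf{Step 6: the case $\dim V<\beta a$.}
We reveal two further objects. First, partition the ball in \eqref{ball}, in a way determined by $(X',A)$, into cells of $M$-diameter at most $\eta^2\sqrt J$. The volume bound shows that $(1+4\omega^{-1}\eta^{-2})^{\dim V}\le e^{3\beta a\ell}$ cells suffice. Reveal the cell containing $P_V(w-w_A)$.

Second, we use Maurey's sampling argument. Let $p=\lceil J/\Lambda^2\rceil$. Since $\|z_i\|_{M^{-1}}\le1$ on $B$, averaging over independent uniform choices shows that there are $j_1,\dots,j_p\in B$ with
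\[
\Big\|\bar z-\frac12\sum_{i\in B}z_i\Big\|_{M^{-1}}^2\le\frac{|B|^2}{4p}\le\frac{\Lambda^2J}4,\qquad\text{where }\ \bar z=\frac{|B|}{2p}(z_{j_1}+\dots+z_{j_p}).
\]
Reveal $|B|$ and this multiset of elements of $W$. By Jensen's inequality, their entropy given $W$ is at most $\ln J+p\ln\big(e(1+\E_\Q|W|/p)\big)=O(J)$. Let $\Omega$ consist of $(W,X',A)$ and the revealed objects, so that $\Omega$ determines $\bar z$. By \eqref{chain} and \eqref{budget},
\begin{equation}\label{upper}
\mathcal K(\Omega)\le(1-\epsilon+3\beta)a\ell+O(\Lambda J).
\end{equation}

Let $\Xi$ collect all the variables constructed so far. Draw independent uniform $\tau_i\in[0,1]$ for $i\in B$, and set
\[
\zeta=\sum_{i\in B}\tau_iz_i-\bar z,\qquad y=-\omega^4P_V^\perp\zeta,\qquad\rho=\eta^2\sqrt J\,\|\zeta\|_{M^{-1}} .
\]
We verify the hypothesis of Lemma~\ref{lem:entropy} given $\Omega$. Take two outcomes with the same $\Omega$, and mark the values of $w,B,\tau,\zeta,y,\rho$ in the second by primes. Each block consists of ties for its own outcome, and both blocks lie in $W$. Hence
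\[
\langle\zeta-\zeta',w'-w\rangle=\sum_{i\in B}\tau_if_i(w')+\sum_{i\in B'}\tau_i'f_i(w)\ge0 .
\]
The outcomes share a cell, so $\|P_V(w'-w)\|_M\le\eta^2\sqrt J$. It follows that
\[
\langle y-y',w-w'\rangle\ge-\omega^4\langle\zeta-\zeta',P_V(w'-w)\rangle\ge-\rho-\rho' .
\]

Next we bound the error terms in the lemma. We have $\E_\Q\|\zeta\|_{M^{-1}}^2\le\Lambda^2J/4+J\le\omega^{-2}J$, and $M\preceq\omega^{-4}\Id$ on $V^\perp$. Thus $\E_\Q\|y\|^2\le\omega^2J$ and $\E_\Q\rho\le\sigma^2J$. Since $y\in S$, \eqref{projection} and Cauchy--Schwarz give $\E_\Q|\langle w,y\rangle|\le J$. Also $r^2\le\sigma^2J$. Averaging the lemma over $\Omega$ gives
\[
\mathcal K(\Omega)\ge I_\Q(\tau;y+\sigma\xi\mid\Xi)-O(J).
\]

To bound this information, let $Z_B$ be the matrix with columns $z_i$, $i\in B$. The $i$th diagonal entry of $(Z_B^\top Z_B)^{-1}$ is the inverse squared distance from $z_i$ to the span of the other columns. By \eqref{separated}, the trace of this matrix is at most $|B|$. So at most $\beta|B|$ singular values of $Z_B$ are below $\sqrt\beta$. By interlacing, $L=\omega^4P_V^\perp Z_B$ has at least $(1-\beta)|B|-\dim V\ge(1-3\beta)a$ singular values of size at least $\omega^4\sqrt\beta$.

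Given $\Xi$, the vector $\tau$ has entropy zero. Its best affine estimate from $y+\sigma\xi$ has error covariance $(12\,\Id+\sigma^{-2}L^\top L)^{-1}$. Gaussian laws maximise entropy for a given covariance, and $\omega^4/\sigma=e^{(1-5\beta)\ell}$. Therefore
\[
I_\Q(\tau;y+\sigma\xi\mid\Xi)\ge\frac12\E_\Q\ln\det\frac{12\,\Id+\sigma^{-2}L^\top L}{2\pi e}\ge(1-3\beta)(1-5\beta)a\ell-O(J).
\]
Comparison with \eqref{upper} gives $(\epsilon-11\beta)a\ell\le O(\Lambda J)$. This is false when $C_\epsilon$ is large, and the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:patterns}]
Let $m=\lceil\Gamma^2r^2(k/r^2)^\alpha\rceil$ and $\eta=r/\sqrt m$. If $m>|S|$, the trivial bound $2^m$ suffices. Otherwise, note that
\[
m^{-1/2}\le\eta\le1/\Gamma,\qquad\eta^{-(1-\epsilon)}m=r^2(m/r^2)^{1/\alpha}\ge k,\qquad\eta m\ge\Gamma r^2 .
\]
Apply Theorem~\ref{thm:ties} to the functions indexed by $S$. With probability at least $1-e^{-\Gamma r^2}$, we have $\dist(g,\Sigma_{m,k})>r$. Assume this.

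Let $E\in\mathcal P(S,k)$ arise from $w$. Let $w_*$ be the projection of $g$ onto the polyhedron on which $f_i\le0$ for $i\in E$ and $f_i\ge0$ for $i\in S\setminus E$. Then $\|w_*-g\|\le r$, so the ties at $w_*$ have rank below $m$. The point $w_*$ is also the projection of $g$ onto the intersection of the hyperplanes of its ties. Given $g$, it is therefore determined by fewer than $m$ indices, leaving at most $(e|S|/m)^m$ possibilities.

An index $i$ that is not a tie at $w_*$ belongs to $E$ exactly when $f_i(w_*)<0$. For a tie we have $f_i(w)=\langle w-w_*,v_i\rangle$, so Sauer's lemma leaves at most $(e|S|/m)^m$ patterns on the ties. Thus $\ln|\mathcal P(S,k)|\le2m\ln(eN/r^2)$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
It suffices to prove \eqref{main} for $\epsilon\in(0,1)$ with $2+\epsilon$ replaced by $\nu=2/(1-\epsilon)$. Fix $r$ with $1\le r^2\le nt^2$, put $N=2n$, and take $\alpha,\Gamma$ from Theorem~\ref{thm:patterns}. Then $\nu=\alpha/(1-\alpha)$. Set
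\[
Q=(100\Gamma^3)^{1/(1-\alpha)},\qquad H_j=Qr^22^{j\nu},\qquad k_0=C'Qr^2t^{-\nu-1},
\]
where $C'$ is a large constant depending on $\epsilon$. We first work with $N$ fixed examples and use Dudley's packing and chaining arguments \cite{Dudley}.

\medskip\noindent\textbf{Covering.}
Fix $k>0$ and $j\ge1$. We claim that, except with probability $4e^{-\Gamma r^2}$, the family $\mathcal P([N],k)$ contains a net of Hamming radius $\Delta=k2^{-j}$ with at most $e^{H_j}$ members.

Let $S$ include each index independently with probability $q=\min(1,3H_j/\Delta)$, and put $k'=24\cdot2^jH_j\ge8qk$. By Markov's inequality, outside a set of $g$ of measure $4e^{-\Gamma r^2}$, the conclusion of Theorem~\ref{thm:patterns} for $(S,k')$ holds with probability at least $3/4$ over $S$. Fix such a $g$, and suppose that $\mathcal P([N],k)$ has $\lceil e^{H_j}\rceil$ members at pairwise distances above $\Delta$. Their intersections with $S$ are distinct except with probability $2e^{-H_j}\le1/4$. At least half of the intersections have size at most $k'$, except with probability $1/4$. Some $S$ has all three properties, and then
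\[
H_j/2\le H_j-\ln2\le\Gamma^3r^2(24\cdot2^jH_j/r^2)^\alpha .
\]
This gives $(H_j/r^2)^{1-\alpha}\le48\,\Gamma^32^{j\alpha}$, contrary to the definition of $H_j$. A maximal separated subfamily is the required net.

\medskip\noindent\textbf{Chaining.}
For independent uniform signs $\varepsilon_i$, put $\Psi(E)=\sum_{i\le n}\varepsilon_i(\mathbf 1_E(n+i)-\mathbf 1_E(i))$. Use the nets for $1\le j\le j_*=\lceil\log_2(100/t)\rceil$, and the net $\{\emptyset\}$ for $j=0$. Link each member of net $j$ to a member of net $j-1$ at distance at most $2k2^{-j}$. By Hoeffding's inequality, the increment of $\Psi$ along a link exceeds $4\sqrt{k2^{-j}H_j}$ with probability at most $e^{-2H_j}$. Hence for each $k\ge k_0$, except with probability $5j_*e^{-\Gamma r^2}$ over $g$ and the signs, every $E\in\mathcal P([N],k)$ satisfies
\[
\Psi(E)\le k2^{-j_*}+4\sqrt{kQr^2}\sum_{j=1}^{j_*}2^{j(\nu-1)/2}\le\frac{tk}{100}+O\Big(\sqrt{kQr^2t^{1-\nu}}\Big)\le\frac{tk}{50}.
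\]
Apply this to $k=2^ik_0$ for $0\le i\le\lceil\log_2(N/r^2)\rceil$. Since $t^{-2}\le n/r^2$, the total failure probability is $O(\ln^2(eN/r^2))e^{-\Gamma r^2}\le e^{-r^2}/2$. Outside the failure event,
\begin{equation}\label{swap}
\Psi(E)\le t(|E|+k_0)/25\qquad\text{for all }E\in\mathcal P([N],N).
\end{equation}

\medskip\noindent\textbf{Symmetrisation.}
Draw a second independent sample of size $n$. Let $e_1$ and $e_2$ be the numbers of errors of $Z+h$ on the two samples. Random swaps of paired examples preserve the joint law. So \eqref{swap} shows that, with probability at least $1-e^{-r^2}/2$, every $h$ with $\|h\|_{\mathcal H}\le r$ has $e_2-e_1\le t(e_1+e_2+k_0)/25$. This implies $e_2-e_1\le t(e_1+k_0)/12$.

Now suppose that $Z$ and the first sample admit such an $h$ with $nR(Z+h)>(1+t)e_1+tk_0$. A binomial median is at least the mean minus one. So, with conditional probability at least $1/2$, we have $e_2-e_1>t(e_1+k_0)-1\ge t(e_1+k_0)/12$. Consequently, with probability at least $1-e^{-r^2}$,
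\begin{equation}\label{fixed}
R(Z+h)\le(1+t)\hat R(Z+h)+C'Q\,t^{-\nu}r^2/n\qquad\text{whenever }\|h\|_{\mathcal H}\le r .
\end{equation}

Finally, apply \eqref{fixed} to every $r^2=2^i\ln(e/\delta)\le nt^2$ with $i\ge1$. The failure probabilities sum to at most $\delta$. Given $h$ and $\kappa$, choose $i$ so that $2n\kappa\le r^2<4n\kappa$, which ensures $\|h\|_{\mathcal H}\le r$. If $r^2\le nt^2$, then \eqref{fixed} gives \eqref{main}, because $Q=\exp(O(\sqrt{\ln(e/\kappa)}))$. Otherwise $\kappa>t^2/4$, and the right side of \eqref{main} exceeds one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In both constructions the input space is finite and all labels equal $1$.

\medskip\noindent\textbf{Part 1.}
Let $Q=\lfloor r^2/200\rfloor$, let $p$ be the largest integer with $Q\,2^{3p^2}\le n$, and put $L=8^p$. By taking $c$ small we may assume that $p$ is large. Take $Q$ complete $L$-ary trees of depth $p$, which have at most $n$ leaves in total. Each leaf is an input with probability $1/(2n)$. The remaining mass lies on an input $x_0$ whose feature is a unit vector in a coordinate of its own.

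Give each internal node $v$ its own block of five coordinates, and let $g_v$ be the corresponding block of $g$. Put $\psi(s)=(1,s,s^2,s^3,s^4)$. Suppose that the path to a leaf visits $v_0,\dots,v_{p-1}$ and leaves $v_j$ through child $s_j\in[L]$. The feature of that leaf is $\theta^j\psi(s_j)$ in block $v_j$ for each $j$, and zero elsewhere. The number $\theta>0$ will be chosen small.

In each tree, select a binary subtree from the root downwards. A selected node of depth below $p-1$ selects its first two children $v$ with $\|g_v\|^2\le2^{-p}$. A selected node of depth $p-1$ selects its first two leaves that are absent from the sample. Call the tree successful if all these choices exist.

Each internal child qualifies independently with probability at least $c_12^{-5p/2}$. The number of sample points below a node of depth $p-1$ is binomial with mean $L/2$ and is independent of $g$. By Chernoff's bound, each choice fails with probability at most $\exp(-c_22^{p/2})$. Here $c_1,c_2>0$ are absolute constants. There are fewer than $2^p$ choices in a tree, so it succeeds with probability at least $0.99$. With probability at least $0.98$, at least half of the trees succeed.

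Define $w$ as follows, using the fact that the moment curve is neighbourly. At a selected internal node $v$ of a successful tree, with selected children $s'$ and $s''$, choose $w_v$ so that
\[
\langle w_v,\psi(s)\rangle=\theta^{1/2}(s-s')^2(s-s'')^2 .
\]
At the root of an unsuccessful tree put $w_v=(1,0,0,0,0)$. Set the coordinate of $x_0$ to one, and let $w=g$ elsewhere. Let $h=\langle w-g,\phi(\cdot)\rangle$.

In a successful tree, $Z+h$ vanishes at every selected leaf. If the path to another leaf leaves the selected subtree at a node of depth $j$, the value there is at least $\theta^{j+1/2}-O(\theta^{j+1})$. In an unsuccessful tree, all values are $1-O(\theta)$. The implied constants depend on $g,L,p$ but not on $\theta$. So for a sufficiently small deterministic $\theta$, all these other values are positive with probability at least $0.99$. Then $\hat R(Z+h)=0$, and if at least half of the trees succeed,
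\[
R(Z+h)\ge\frac{Q\,2^p}{4n},\qquad\text{where }\ p\ge\sqrt{\tfrac13\log_2(n/Q)}-1 .
\]
This is the required lower bound. It does not depend on counting ties as errors, since slightly lowering the first coordinate of each root makes the selected leaves strictly negative.

It remains to bound the norm. For small $\theta$, every selected internal node of a successful tree has $\|w_v\|^2\le2^{-p}$. The non-root nodes therefore contribute at most $4$ per tree to $\|w-g\|^2$. Each root contributes at most $2+2\|g_v\|^2$, which has mean $12$, and $x_0$ contributes $2$ on average. Thus $\E\|w-g\|^2\le18Q\le0.09r^2$, and $\|h\|_{\mathcal H}\le r$ with probability at least $0.91$. The three failure probabilities sum to less than $1/4$.

\medskip\noindent\textbf{Part 2.}
Put $\eta=10t\le1/2$ and $\pi=\kappa/(4\eta^3)\le1$. Spread mass $\pi$ uniformly over $M$ inputs, place the rest on $x_0$, and give all inputs orthonormal features. Let $h(x_0)=1-Z(x_0)$. At every other sampled input with $-\eta<Z(x)\le0$, let $h(x)=\eta$, and let $h=0$ elsewhere. Then $\E\|h\|_{\mathcal H}^2\le2+0.4n\pi\eta^3=2+r^2/10$, so $\|h\|_{\mathcal H}\le r$ with probability at least $0.89$ when $r_0$ is large.

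As $M\to\infty$, the risk $R(Z+h)$ tends to $\pi/2$ in probability. The count $n\hat R(Z+h)$ converges in law to a binomial variable with mean at most $n\pi(1/2-0.35\eta)$. By Chebyshev's inequality, this variable exceeds $n\pi(1/2-0.3\eta)$ with probability at most $400/(n\pi\eta^2)\le800/r^2$. Hence, for large $M$ and $r_0$, with probability at least $3/4$ the norm bound holds and
\[
R(Z+h)-(1+t)\hat R(Z+h)\ge2\pi t=\frac{\kappa}{2000\,t^2}.\qedhere
\]
\end{proof}

\end{document}
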